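# Convergence of the Nonlinear Pairwise Swapping Dynamics without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the nonlinear pairwise swapping dynamics (NPSD) of Zhang, Guan, Ma and Tian on networks with asymmetric link interactions, where no Beckmann potential exists. For monotone polynomial costs, and for a wider regular class, it is proved that i) every trajectory of the continuous-time NPSD has finite length and converges to a single user equilibrium if the asymmetry is below a threshold depending only on the number of routes and the degree, ii) the same holds for the day-to-day NPSD under an explicit bound on the reaction sensitivities, which cannot be relaxed by more than a factor of two, and iii) some restriction on the asymmetry is necessary, even with three routes and affine, strongly monotone costs. The asymmetry threshold does not depend on the demands or on the conditioning of the costs, and the equilibria may be non-unique and degenerate.

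## 1 Introduction

The user equilibrium (UE) of Wardrop (1952) is described by the potential of Beckmann et al. (1956) only when links affect one another symmetrically. Priority junctions and mixed vehicle classes break this symmetry. A swap to a cheaper route then need not lower any global objective, and rerouting may never settle.

Convergence results for rerouting fall into two main groups. The first assumes a potential and allows very general behavior (Sandholm 2001; Fischer and Vöcking 2009 for periodically updated information). The second allows all monotone costs but requires special behavior. It includes the proportional-switch adjustment process (PAP) of Smith (1984) and the impartial pairwise protocols of Hofbauer and Sandholm (2009). Kara and Martins (2021) admitted constant strategy-dependent revision rates, under conditions on their ratios. Ghosh (2026) treated best responses with constant player-specific speeds in several classes of concave games. Between the two groups, Candogan et al. (2013) showed that several dynamics in near-potential games approach sets of approximate equilibria.

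The NPSD of Zhang et al. (2015) divides each swapping rate by the current number of cheaper routes. Its rates jump whenever the ranking of the routes changes, so it lies outside the second group. The main theorem of that paper (its Theorem 3) uses the Beckmann potential to conclude that the continuous-time NPSD (CNPSD) approaches the set of equilibria. A stability theory for the discrete-time NPSD (DNPSD) is left there as an open problem.

This paper removes the potential and treats both time scales. Theorem 1 gives convergence to a single exact equilibrium, with a rate, throughout a range of asymmetry that is uniform over all costs of given regularity. Theorem 2 shows that NPSD, unlike PAP, can fail for strongly monotone costs. To our knowledge, neither result was known.

The proof bounds the circulation of the costs along a trajectory by the gain of the swapping travelers. It borrows several ideas. Our measure of asymmetry is angle-boundedness (Browder and Gupta 1969). Property 3 is analogous to the engulfing property of Caffarelli and Gutiérrez (1996). Lemma 2 uses Carleson packing as in David and Semmes (1993), together with the three-lattice construction of Lerner and Nazarov (2019). Present costs are compared with future states, a device also used by Ghosh (2026). The final length estimate follows the classical pattern of Łojasiewicz.

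Section 2 recalls NPSD, and Section 3 describes the costs. Section 4 proves convergence. Section 5 gives two examples of non-convergence, and Section 6 concludes.

## 2 NPSD

OD-pair $w$ has route set $K^w$, demand $d^w>0$ and reaction sensitivity $\theta^w>0$. There are $n\ge2$ routes in all, and at most $\nu$ per OD-pair. Let $\Omega$ be the polytope of feasible route flows and $\Omega^*$ the set of UE. A *swap vector* is a vector $e_p-e_k$ with $k,p$ in the same OD-pair. The swap vectors span the tangent space $T$ of $\Omega$. The route cost map $C:\Omega\to\mathbb R^n$ is continuously differentiable, with Jacobian $J$.

Put $\phi^w(z)=1-e^{-\theta^wz}$. For $k\in K^w$ let $R_k=\{p\in K^w:C_p<C_k\}$. The vector field of NPSD is

$$F(f)=\sum_w\sum_{k\in K^w}\sum_{p\in R_k}\frac{f_k\,\phi^w(C_k-C_p)}{|R_k|}\,(e_p-e_k). \tag{1}$$

CNPSD is $\dot f=F(f)$, and DNPSD is $f(t+1)=f(t)+F(f(t))$. For $k\in K^w$ define

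$$\Delta_k=C_k-\min_{p\in K^w}C_p,\qquad \phi_k=\phi^w(\Delta_k),\qquad G(f)=\sum_kf_k\Delta_k\phi_k. \tag{2}$$

The function $G$ is continuous and vanishes exactly on $\Omega^*$. For $u\in T$ we have $\langle C,u\rangle=\sum_k\Delta_ku_k$.

**Property 1** (swap estimates). With $F^w$ denoting the part of $F$ on $K^w$,

$$F_k\ge-f_k\phi_k,\qquad \langle C,F\rangle\le-G/\nu, \tag{3}$$

$$\|F\|_1\le2\sum_kf_k\phi_k\le2\Big(G\sum_w\theta^wd^w\Big)^{1/2}, \tag{4}$$

$$\sum_w\frac{\|F^w\|_1^2}{4\theta^wd^w}\le-\langle C,F\rangle. \tag{5}$$

**Proof.** The outflow from route $k$ is at most $f_k\phi_k$. Every term of Eq. (1) has a nonpositive product with $C$, and keeping one swap from each route to a cheapest route gives the rest of (3). The first inequality in (4) follows from (3) and $\sum_kF_k=0$. The second follows from Cauchy–Schwarz and $\phi^w(z)^2\le\theta^wz\phi^w(z)$. The same two facts bound the square of the total flow swapped within $w$ by $-\theta^wd^w\langle C,F^w\rangle$. This total is at least $\|F^w\|_1/2$, which gives (5). □

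Since $F$ is discontinuous, a notion of solution is needed.

**Definition 1** (solution). A solution of CNPSD is an absolutely continuous curve $f:[0,\infty)\to\Omega$ such that, for almost every $t$, $\dot f(t)$ lies in the closed convex hull of $F(U)$ for every neighborhood $U$ of $f(t)$ in $\Omega$.

These are Krasovskii solutions, and they include the classical, Carathéodory and Filippov solutions. By (3), Euler polygons with step at most $1$ stay in $\Omega$. Their limits provide a solution from every initial flow (Aubin and Cellina 1984, Chapters 1–2).

The inequalities (3) are linear in $F$ with continuous coefficients. Hence (3) and (4) hold with $\dot f$ in place of $F$. The function $\sum_kf_k\phi_k$ is Lipschitz and vanishes on $\Omega^*$, so by Gronwall's inequality a solution that meets $\Omega^*$ is constant.

## 3 Route costs without a potential

For $x,y\in\Omega$ put

$$\begin{gathered}\chi(x,y)=\int_0^1\langle C(x+s(y-x)),y-x\rangle\,ds,\\ B(x,y)=\chi(x,y)-\langle C(x),y-x\rangle,\qquad\Gamma(x,y)=\langle C(y)-C(x),y-x\rangle.\end{gathered}\tag{6}$$

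If $C=\nabla V$, then $\chi(x,y)=V(y)-V(x)$. In general $\chi$ is antisymmetric but not additive. We make two assumptions, with constants $\kappa\ge0$ and $\beta\ge1$.

1) *Bounded asymmetry.* For $x\in\Omega$ and $u,v\in T$, we have $|u|_x^2:=\langle u,J(x)u\rangle\ge0$ and

$$|\langle u,J(x)v\rangle-\langle v,J(x)u\rangle|\le2\kappa\,|u|_x|v|_x. \tag{7}$$

2) *Regularity.* For $x,y\in\Omega$,

$$|y-x|_x^2\le\beta\,\Gamma(x,y). \tag{8}$$

The case $\kappa=0$ is that of a convex potential. If the link cost Jacobian has the form $D^{1/2}(I+E)D^{1/2}$, with $D\ge0$ diagonal and $\|E\|_2\le\delta<1$, then (7) holds with $\kappa=\delta/(1-\delta)$. The slopes in $D$ may vanish or differ by any factor.

Monotone polynomial costs of degree at most $m$ satisfy (8) with $\beta=m^2$. Indeed, $q(s)=|y-x|^2_{x+s(y-x)}$ is then a nonnegative polynomial of degree less than $m$, with $\int_0^1q=\Gamma(x,y)$. Its Legendre expansion gives $\max q^2\le m^2\int_0^1q^2$, and so $\max q\le m^2\int_0^1q$. Thus $\beta=16$ serves for all quartic BPR costs. Any costs with a positive definite link Jacobian also satisfy (8) for some $\beta$.

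Under assumption 1), $C$ is monotone, so $\Omega^*$ is nonempty, compact and convex. Until the end of Section 4 we make both assumptions and suppose that $\kappa\le1/(128\beta^3)$.

**Property 2** (segments). For $x,y\in\Omega$ and $0\le s\le1$,

$$\frac{\Gamma(x,y)}{2\beta}\le B(x,y)\le\Gamma(x,y),\qquad B(x,x+s(y-x))\ge s^{\beta+1}B(x,y).$$

**Proof.** Define $q$ as above, and put $\bar q(s)=\int_0^sq$ and $\Gamma=\bar q(1)$. Then $B(x,x+s(y-x))=\int_0^s\bar q$. Applying (8) from $x+s(y-x)$ toward each endpoint gives

$$sq\le\beta\bar q,\qquad(1-s)q\le\beta(\Gamma-\bar q).$$

Their sum is $q\le\beta\Gamma$. Hence $\Gamma\,(1-\beta(1-s))_+\le\bar q(s)\le\Gamma$, and integration gives the first claim. The first inequality also shows that $\bar q(s)/s^\beta$ is nonincreasing, which gives the second claim. □

**Property 3** (triangles). Let $Z\subset\Omega$ be finite, let $z_0\in Z$, and suppose $\Gamma(z_0,z)\le X$ for all $z\in Z$. Then for all $x,y,z\in\operatorname{conv}Z$,

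$$|y-z|_x^2\le64\beta^2X,\qquad\Gamma(y,z)\le64\beta^2X,\qquad|\chi(x,y)+\chi(y,z)-\chi(x,z)|\le64\beta^2\kappa X.$$

**Proof.** Let $\Theta$ be the maximum of $|y-z|_x^2$ over $\operatorname{conv}Z$. Then $\Gamma(y,z)\le\Theta$. By Stokes' theorem and (7), the third quantity is at most $\kappa\Theta$. It remains to bound $\Theta$.

For $V=B(z_0,\cdot)\ge0$, the bound on triangles gives

$$V(z)\ge V(y)+\langle C(y)-C(z_0),z-y\rangle+B(y,z)-\kappa\Theta. \tag{9}$$

Average (9) over points $z\in Z$ with barycenter $y$. This gives $V(y)\le X+\kappa\Theta$ on $\operatorname{conv}Z$. Next let $x$ be the midpoint of $y$ and $z$. Apply (9) from $x$ to each of them, add, and use Property 2:

$$\frac{\Gamma(y,z)}{4\beta}=\frac{\Gamma(x,y)+\Gamma(x,z)}{2\beta}\le2X+4\kappa\Theta.$$

For arbitrary $x$ we have $|y-z|_x\le|y-x|_x+|z-x|_x$. So (8) gives $\Theta\le16\beta^2(2X+4\kappa\Theta)\le32\beta^2X+\Theta/2$. □

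**Property 4** (error bound). For $f^*\in\Omega^*$ and $x,y\in\Omega$,

$$-\chi(x,y)\le2\chi(f^*,x). \tag{10}$$

Moreover, with $\gamma=1/(4\beta+2)$ and a constant independent of $x$ and $y$,

$$-\chi(x,y)\le O\big(G(x)^{1/2+\gamma}\big). \tag{11}$$

**Proof.** Put $U=\chi(f^*,\cdot)$. The UE condition gives $U\ge B(f^*,\cdot)\ge\Gamma(f^*,\cdot)/(2\beta)$. By Property 3 with $z_0=f^*$,

$$\chi(x,y)\ge U(y)-U(x)-128\beta^3\kappa\,(U(x)+U(y))\ge-2U(x).$$

This proves (10), and also (11) for $x\in\Omega^*$. If $U(x)=0$, then $\chi(x,\cdot)\ge0$, and differentiation at $x$ shows that $x\in\Omega^*$.

Let $x\notin\Omega^*$. Write $x=(1-s)f^*+sz$ with $f^*\in\Omega^*$, $z\in\Omega$ and $s\in(0,1]$ minimal. The smallest face containing $z$ contains no equilibrium. Otherwise a positive multiple of that equilibrium could be split off from $z$, and the convexity of $\Omega^*$ would allow a smaller $s$.

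The union of the faces that miss $\Omega^*$ is compact, so $\chi(f^*,z)\ge\chi_0$ for a constant $\chi_0>0$. By Property 2, the UE condition and $B\ge0$,

$$\chi_0s^{\beta+1}\le\chi(f^*,x)\le\langle C(x),x-f^*\rangle\le\sum_k\Delta_k(x)\,sz_k\le O\big(\sqrt{sG(x)}\big).$$

The last step uses Cauchy–Schwarz, $sz_k\le x_k$ and $\Delta_k=O(\phi_k)$. Hence $s=O(G(x)^{2\gamma})$, and (11) follows from (10). □

## 4 Global stability

### 4.1 Circulation along a trajectory

In this section $c$ denotes sufficiently large absolute constants.

**Lemma 1.** Let $\|\cdot\|$ be a seminorm on $T$, and let $y=\sum_{i=1}^ma_ig_i$ with $\|y\|\le R$. Let $\ell$ be a linear functional with $|\ell(v)|\le R\|v\|$. For $I\subseteq\{1,\dots,m\}$, let $\tau_I(v)$ be the distance from $v$ to $\operatorname{span}\{g_j:j\in I\}$. Suppose that for every $i$ and $I$,

$$|\ell(g_i)|\le\varepsilon R\,\tau_I(g_i)\qquad\text{or}\qquad|a_i|\,\tau_I(g_i)\le\varepsilon R.$$

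Then $|\ell(y)|\le2^{m+2}\varepsilon R^2$.

**Proof.** We may assume $m\varepsilon\le1$, since $|\ell(y)|\le R^2$. Start with $I=\varnothing$. Among the indices with $\tau_I(g_i)>0$, find one that minimizes $|\ell(g_i)|/\tau_I(g_i)$. Add it to $I$ if this ratio is at most $\varepsilon R$, and repeat as long as possible. Number the added indices $1,\dots,l$ in order.

At the end, $|a_i|\tau_I(g_i)\le\varepsilon R$ for every $i$. So there is $y'=\sum_{j\le l}b_jg_j$ with $\|y-y'\|\le m\varepsilon R$, and then $\|y'\|\le2R$. For $\tau=\tau_{\{1,\dots,j-1\}}$, the triangle inequality gives

$$|b_j|\tau(g_j)\le2R+\sum_{j<i\le l}|b_i|\tau(g_i).$$

Multiply by the ratio $|\ell(g_j)|/\tau(g_j)$ and use its minimality:

$$|b_j\ell(g_j)|\le2\varepsilon R^2+\sum_{j<i\le l}|b_i\ell(g_i)|.$$

Hence $|\ell(y')|\le2^{l+1}\varepsilon R^2$. Finally, $|\ell(y-y')|\le m\varepsilon R^2$. □

The next lemma is the central estimate. Each of about $\log M$ time scales could contribute a circulation of order $\kappa G_0M$. The lemma shows that their sum is still of this order.

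**Lemma 2.** Let $x^0,\dots,x^M\in\Omega$, $G_0,\dots,G_{M-1}\ge0$ and $L\ge1$. Suppose that for all $0\le r<t\le M$,

$$\sum_k\Delta_k(x^r)\,|x_k^t-x_k^r|+\Gamma(x^r,x^t)+\sum_{s=r}^{t-1}G_s\le L\,G_r\,(t-r). \tag{12}$$

Then

$$\Big|\chi(x^0,x^M)-\sum_{t=0}^{M-1}\chi(x^t,x^{t+1})\Big|\le\kappa G_0M\min\big\{(n^n\beta L)^c,\ (2\beta L)^c\log_2(4M)\big\}.$$

**Proof.** Write $\lesssim$ for an inequality up to a factor $(n^n\beta L)^c$. Put $(x^t,G_t)=(x^0,G_0)$ for $t<0$, and $(x^t,G_t)=(x^M,0)$ for $t\ge M$. Then (12) holds for all integers $r<t$. Choose $j^*$ with $2M\le2^{j^*}<4M$.

**Windows.** A *window* of level $j\ge0$ is an integer interval $Q=[i2^j,(i+3)2^j)$ with $i\in\mathbb Z$. Its *class* is its left endpoint modulo $3$. The windows of one class and one level partition $\mathbb Z$. The halves of a window of positive level are windows of the same class. Hence two windows of one class are nested or disjoint.

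Let $Q^-$ be the set of the $2^j$ integers preceding $Q$. Define the seminorm

$$\|u\|_Q=\max\big\{|u|_x:x\in\operatorname{conv}\{x^t:t\in Q\}\big\},$$

which is monotone in $Q$.

If $G_r=0$ for some $r\in Q^-$, then $\Gamma(x^s,x^t)=0$ for all $s,t\in Q$, by (12) and Property 3. Let $\mathcal Q$ consist of the other windows of levels $1,\dots,j^*+2$ that meet $[0,2^{j^*})$. For $Q\in\mathcal Q$ we have $Q^-\subset[-64M,\infty)$. Let $\mu_Q$ be the least number in $2^{\mathbb Z}$ that is at least $\min_{r\in Q^-}G_r$, and put $X_Q=\mu_Q|Q|$. Applying (12) and Property 3 from a minimizing $r$ gives

$$\sum_{t\in Q}G_t\lesssim X_Q,\qquad\Gamma(x^s,x^t)\le\|x^t-x^s\|_Q^2\le c\beta^2LX_Q\quad(s,t\in Q). \tag{13}$$

**Packing.** A *test* consists of a route $k$, a swap vector $g$ and a subspace $Y$ spanned by swap vectors. Such a subspace is determined by a partition of the routes, so there are $N\le n^{n+3}$ tests. Fix a test and $\mu>0$. For every window $Q$, let $\tau_Q$ be the $\|\cdot\|_Q$-distance from $g$ to $Y$, and put

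$$b_Q=\tau_Q\sqrt{\mu|Q|},\qquad H_Q=\{t\in Q:\Delta_k(x^t)\ge b_Q\},\qquad\omega_Q(t)=\min\Big\{\frac{\Delta_k(x^t)}{b_Q},\frac{b_Q}{\Delta_k(x^t)}\Big\}.$$

Here $\omega_Q(t)=0$ if $b_Q$ or $\Delta_k(x^t)$ vanishes. Let $\bar\omega_Q$ be the mean of $\omega_Q$ over $Q$. Let $\alpha_Q$ be the density of $H_Q$ in $Q$. For windows of positive level, let $\alpha_Q+\delta_Q$ be its density in the left half.

If $Q',Q''$ are the halves of $Q$, then $b_{Q'},b_{Q''}\le b_Q/\sqrt2$. This has two consequences. First, for each $t$, the sum of $\omega_Q(t)$ over the windows of one class containing $t$ is at most $2/(1-2^{-1/2})<7$. Second, $H_Q\subseteq H_{Q'}\cup H_{Q''}$, so

$$|Q'|\alpha_{Q'}^2+|Q''|\alpha_{Q''}^2\ge|Q|\,(\alpha_Q^2+\delta_Q^2).$$

This inequality telescopes. Summing over the windows of positive level that lie in a window $Q_0$ and share its class, we obtain

$$\sum_Q|Q|\,(\delta_Q^2+\bar\omega_Q)\le8|Q_0|. \tag{14}$$

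From now on, the quantities attached to $Q\in\mathcal Q$ are formed with $\mu=\mu_Q$. Let $\varepsilon_Q$ be the sum of $\delta_Q^2+\bar\omega_Q$ over all tests.

If $\mu_Q=\mu$, then $Q^-$ lies in $A_\mu=\{t\ge-64M:G_t>\mu/2\}$. Prolong each maximal interval of $A_\mu$ to the right by three times its length. The resulting set has at most $4|A_\mu|$ points and covers every such $Q$. Within each class, the maximal windows with $\mu_Q=\mu$ are disjoint. Applying (14) to them gives

$$\sum_{Q\in\mathcal Q}\varepsilon_QX_Q\le96N\sum_{\mu\in2^{\mathbb Z}}\mu|A_\mu|\le384N\sum_{t\ge-64M}G_t\lesssim G_0M. \tag{15}$$

**Marks.** Let $I\subseteq[0,2^{j^*})$ be a dyadic integer interval of length $2^j$. It lies in six windows of levels $j+1$ and $j+2$, each of length at most $12|I|$. Those that belong to $\mathcal Q$ carry at most $12N$ functions $\mathbf 1_{H_Q}$ and $\omega_Q$. Divide each nonzero function by its mean over its window, and add the results. The sum has mean at most $A=144N$ over $I$. So we can choose a *mark* $t_I\in I$, of level $j$, such that for all these windows and all tests,

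$$\mathbf 1_{H_Q}(t_I)\le A\alpha_Q,\qquad\omega_Q(t_I)\le A\varepsilon_Q. \tag{16}$$

Let $s,t$ be marks of level $j$ or $j+1$ in the right half of a window $Q\in\mathcal Q$ of level $j+2$. We claim that

$$\Gamma(x^s,x^t)\lesssim\varepsilon_QX_Q. \tag{17}$$

By (13) we may assume $\varepsilon_Q\le1/(4A^2)$. We first show that every test satisfies

$$\Delta_k(x^s)+\Delta_k(x^t)\lesssim\varepsilon_Q\tau_Q\sqrt{X_Q}\qquad\text{or}\qquad\tau_Q|x_k^t-x_k^s|\lesssim\varepsilon_Q\sqrt{X_Q}. \tag{18}$$

This is clear if $\tau_Q=0$, so let $\tau_Q>0$. If $\alpha_Q<1/A$, then $s,t\notin H_Q$ by (16). At both marks we then have $\Delta_k=b_Q\omega_Q\le A\varepsilon_Qb_Q$, which is the first alternative.

Suppose $\alpha_Q\ge1/A$. Since $|\delta_Q|\le1/(2A)$, the set $H_Q$ has at least $|Q|/(4A)$ points in the left half of $Q$. By (13) and Markov's inequality, one such point $r$ has both $G_r\lesssim\mu_Q$ and $\omega_Q(r)\lesssim\varepsilon_Q$. As $r$ precedes $s$ and $t$, inequality (12) gives $\Delta_k(x^r)|x_k^t-x_k^s|\lesssim X_Q$. Substituting $\Delta_k(x^r)=b_Q/\omega_Q(r)$ gives the second alternative.

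Now put $y=x^t-x^s$. Matching its positive and negative entries within each OD-pair, write

$$y=\sum_{i=1}^ma_i(e_{p_i}-e_{k_i}),\qquad m\le n,\qquad0<a_i\le\min(|y_{p_i}|,|y_{k_i}|).$$

Let $\ell=\langle C(x^t)-C(x^s),\cdot\rangle$. By (7), $|\ell(v)|\le(1+\kappa)\|y\|_Q\|v\|_Q$. Fix $g=e_{p_i}-e_{k_i}$ and a subspace $Y$ spanned by swap vectors, and consider the two tests with routes $p_i$ and $k_i$. If both satisfy the first alternative in (18), then $|\ell(g)|\lesssim\varepsilon_Q\tau_Q\sqrt{X_Q}$. Otherwise $a_i\tau_Q\lesssim\varepsilon_Q\sqrt{X_Q}$. By (13), Lemma 1 applies with $\sqrt{X_Q}\le R\lesssim\sqrt{X_Q}$ and $\varepsilon\lesssim\varepsilon_Q$. Since $\ell(y)=\Gamma(x^s,x^t)$, this proves (17).

**Chaining.** Let $P_j$ consist of $0$, $2^{j^*}$ and the marks of level $j$. Let $\chi(P_j)$ be the sum of $\chi(x^s,x^t)$ over consecutive elements $s<t$ of $P_j$. Then $\chi(P_0)=\sum_{t=0}^{M-1}\chi(x^t,x^{t+1})$. By (12) and Property 3, $|\chi(P_{j^*})-\chi(x^0,x^M)|\lesssim\kappa G_0M$.

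For $j<j^*$, the set $P_j\cup P_{j+1}$ divides each gap of $P_j$ or $P_{j+1}$ into at most five parts. Repeated use of Property 3 for three points gives

$$|\chi(P_j)-\chi(P_{j+1})|\le(2\beta)^c\kappa\sum\Gamma(x^s,x^t),$$

where the sum runs over consecutive elements $s<t$ of $P_j\cup P_{j+1}$. Each such pair has $t-s\le2^{j+1}$.

The first pair contributes at most $LG_02^{j+1}$ to the sum. The last contributes nothing, because its elements are at least $M$. Every other pair consists of marks. It lies in the right half of a window of level $j+2$, since these halves have length $3\cdot2^{j+1}$ and are spaced $2^{j+2}$ apart. Each right half contains at most nine pairs. Summing over $j$ and using (17) and (15) proves the first bound.

For the second bound, use (13) in place of (17). We have $X_Q\le6\sum_{t\in Q^-}G_t$, and the sets $Q^-$ of one level are disjoint. Hence each level, and the final triangle, contributes at most $(2\beta L)^c\kappa G_0M$. □

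### 4.2 Descent over long intervals

**Lemma 3.** Let $0<\lambda\le1$, $x^0,\dots,x^M\in\Omega$ and $G_0,\dots,G_{M-1}\ge0$. Suppose that for all $0\le r<t\le M$,

$$\chi(x^r,x^{r+1})\le-2\lambda G_r, \tag{19}$$

$$\sum_k\Delta_k(x^r)(x_k^r-x_k^t)_+\le\frac4\lambda G_r(t-r)+\frac\lambda2\sum_{s=r}^{t-1}G_s. \tag{20}$$

If $\kappa\le(n^n\beta/\lambda)^{-c}$ or $\kappa\log_2(4M)\le(2\beta/\lambda)^{-c}$, then for all $0\le r<t\le M$,

$$\chi(x^r,x^t)+\lambda\sum_{s=r}^{t-1}G_s\le\frac\lambda4G_r(t-r). \tag{21}$$

**Proof.** First, (21) for a pair $(r,t)$ implies (12) for that pair. Indeed, $\chi(x^r,x^t)=\sum_k\Delta_k(x^r)(x_k^t-x_k^r)+B(x^r,x^t)$. So (20), (21) and Property 2 give

$$\sum_k\Delta_k(x^r)(x_k^t-x_k^r)_++\frac{\Gamma(x^r,x^t)}{2\beta}+\frac\lambda2\sum_{s=r}^{t-1}G_s\le\frac5\lambda G_r(t-r).$$

Together with (20), this yields (12) with $L=34\beta/\lambda^2$.

We now use induction on $t-r$. The case $t-r=1$ follows from (19). For $t-r\ge2$, the induction hypothesis gives (12) for every pair in $[r,t-1]$ and for $(t-1,t)$. Apply Lemma 2 to $x^r,\dots,x^{t-1}$, and Property 3 to $\{x^r,x^{t-1},x^t\}$ with $z_0=x^{t-1}$. Under either hypothesis on $\kappa$, with $c$ large enough,

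$$\chi(x^r,x^t)\le\sum_{s=r}^{t-1}\chi(x^s,x^{s+1})+\frac\lambda4\big(G_r(t-r)+G_{t-1}\big).$$

By (19), this implies (21). □

### 4.3 Convergence of CNPSD and DNPSD

**Definition 2** (reaction number). The reaction number $\sigma$ is the least nonnegative constant such that

$$\langle u,J(x)u\rangle\le\sigma\sum_w\frac{\|u^w\|_1^2}{4\theta^wd^w}\qquad\forall x\in\Omega,\ u\in T. \tag{22}$$

Decomposing $u$ into swap vectors shows that $\sigma\le\sum_w\theta^wd^w\Lambda^w$, where $\Lambda^w$ is the maximum of $|e_p-e_k|_x^2$ over $x\in\Omega$ and $k,p\in K^w$. For separable costs, $|e_p-e_k|_x^2$ is the total slope of the links used by exactly one of the two routes.

**Theorem 1.** There is an absolute constant $c_0$ with the following property. Let $C$ satisfy assumptions 1) and 2), and let $f(t)$ be either

i) a solution of CNPSD, with arbitrary sensitivities and $\kappa\le(n^n\beta)^{-c_0}$, or

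ii) an orbit of DNPSD, with $\sigma<2$ and $\kappa\le\big(2n^n\beta/(2-\sigma)\big)^{-c_0}$.

Then, for every initial flow in $\Omega$, the trajectory has finite length and converges to a single Wardrop user equilibrium $f^\infty$. Moreover, $\|f(t)-f^\infty\|_1=O(t^{-1/(2\beta)})$, with a constant depending on the network, costs, demands and sensitivities.

**Proof.** Let $D(r,t)$ denote $\int_r^tG(f(s))\,ds$ in case i), and $\sum_{s=r}^{t-1}G(f(s))$ in case ii). Put $\lambda=1/(4\nu)$ in case i), and $\lambda=(2-\sigma)/(4\nu)$ in case ii). We first show that

$$\chi(f(r),f(t))+\lambda D(r,t)\le\frac\lambda4G(f(r))\,(t-r)\qquad\forall\,r<t. \tag{23}$$

For $a,b\ge0$ we have

$$a\,\phi^w(b)\le\frac4\lambda a\,\phi^w(a)+\frac\lambda4b\,\phi^w(b). \tag{24}$$

If $a\le\lambda b/4$, the second term suffices. Otherwise the first suffices, by the concavity of $\phi^w$.

**Discrete time.** Take $x^t=f(t)$ and $G_t=G(x^t)$. By (22), (5) and (3),

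$$\chi(f,f+F)=\langle C,F\rangle+\int_0^1(1-s)|F|^2_{f+sF}\,ds\le\Big(1-\frac\sigma2\Big)\langle C,F\rangle\le-2\lambda G.$$

This is (19). Fix $r$ and put $y_k^s=\min(x_k^r,x_k^s)$. By (3), $y_k^{s+1}\ge y_k^s(1-\phi_k(x^s))$. Hence

$$(x_k^r-x_k^t)_+\le\sum_{s=r}^{t-1}\min(x_k^r,x_k^s)\,\phi_k(x^s).$$

Multiply by $\Delta_k(x^r)$, apply (24) and sum over $k$:

$$\sum_k\Delta_k(f(r))\,(f_k(r)-f_k(t))_+\le\frac4\lambda G(f(r))(t-r)+\frac\lambda4D(r,t). \tag{25}$$

So (20) holds, and Lemma 3 gives (23).

**Continuous time.** We may assume that $f$ is nonconstant, so that $G(f(s))>0$ for all $s$. The function $y_k(s)=\min(f_k(r),f_k(s))$ satisfies $\dot y_k\ge-y_k\phi_k(f(s))$ almost everywhere. Thus (25) holds again.

Fix $r<t$, and put $h=(t-r)/M$, $x^i=f(r+ih)$ and $G_i=hG(x^i)$. Since $f$ and $C$ are Lipschitz, $\chi(x^i,x^{i+1})$ differs by $O(h^2)$ from the integral of $\langle C,\dot f\rangle$ over the same step. The function $G(f(\cdot))$ is continuous and bounded away from zero on $[r,t]$. Therefore, for large $M$, (3) implies (19) and (25) implies (20). The first condition on $\kappa$ in Lemma 3 does not involve $M$. Letting $M\to\infty$ in (21) gives (23).

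**Convergence.** Let $t_0=0$ and $g_i=G(f(t_i))$. If $g_i=0$, the trajectory stays at an equilibrium from then on. Otherwise let $t_{i+1}\le\infty$ be the first later time at which $G\le g_i/2$. For finite $t\in[t_i,t_{i+1}]$ we have $D(t_i,t)\ge g_i(t-t_i)/2$. So (23) gives

$$\frac\lambda4g_i(t-t_i)\le\frac\lambda2D(t_i,t)\le-\chi(f(t_i),f(t)). \tag{26}$$

By (11), the right side is $O(g_i^{1/2+\gamma})$. Hence $t_{i+1}-t_i=O(g_i^{\gamma-1/2})$. By (4), the length covered in this period is $O\big(D(t_i,t_{i+1})/\sqrt{g_i}\big)=O(g_i^\gamma)$.

Since $g_{i+1}\le g_i/2$, summing geometric series shows that $t_{i+1}=O(g_i^{\gamma-1/2})$ and that the whole length after $t_i$ is $O(g_i^\gamma)$. The trajectory therefore has finite length, and $G$ vanishes at its limit. As $\gamma/(1/2-\gamma)=1/(2\beta)$, the length remaining at a time $t\in[t_i,t_{i+1}]$ is $O(t^{-1/(2\beta)})$. □

Under a linear error bound, the factor $n^n$ can be replaced by $\nu$, at the price of a logarithm of the constant in that bound. Such a bound holds, for example, when $C$ is strongly monotone and the equilibrium uses every route.

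**Corollary 1.** Let $\sigma<2$. Suppose there is $T_0\ge1$ such that every $x\in\Omega$ has an equilibrium $f^*$ with $\chi(f^*,x)\le T_0G(x)$. If

$$\kappa\log_2(4T_0)\le\big(4\nu\beta/(2-\sigma)\big)^{-c},$$

then every orbit of DNPSD converges geometrically to a single equilibrium.

**Proof.** The second condition in Lemma 3 gives (23) whenever $t-r\le\lceil9T_0/\lambda\rceil$. By (10), the right side of (26) is at most $2T_0g_i$. Hence $t_{i+1}-t_i\le8T_0/\lambda$, and the length covered in this period is $O(\sqrt{g_i})$. □

## 5 Examples of non-convergence

### 5.1 Large asymmetry

The costs below are of rock–paper–scissors type, as in the cycling example of Hofbauer and Sandholm (2009) for a different protocol. Here the instability comes from the factor $1/|R_k|$.

**Theorem 2.** There is a network with one OD-pair, three routes and affine costs, strongly monotone on $\Omega$, such that for every $\theta>0$ no nonconstant solution of CNPSD converges to the unique equilibrium.

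**Proof.** Take demand $7$, $a=(4,2,1)$ and

$$C_k(f)=(1+\varepsilon)f_k+2f_{k+1}+b_k,$$

with indices modulo $3$. Choose $b_k>0$ so that the three costs agree at $a$. Let $(Su)_k=u_{k+1}-u_{k-1}$. The map $S$ is skew, and $S^2=-3I$ on $T$. On $\Omega$, the cost vector minus its mean is $z=(\varepsilon I+S)(f-a)$. So $C$ is strongly monotone for $\varepsilon>0$, and $a$ is the unique equilibrium.

The ties between costs cut the $z$-plane into six sectors and six rays, on each of which the sets $R_k$ are constant. With these sets held fixed, define

$$E(z)=\sum_k\sum_{p\in R_k}\frac{a_k}{2|R_k|}(z_k-z_p)^2.$$

Then $E$ is comparable to $|z|^2$, and $F=-\theta\nabla E+O_\theta(|z|^2)$. For the velocity $\dot z=(\varepsilon I+S)F$ this gives

$$\langle\dot z,-Sz\rangle=\theta\big(6E+O(\varepsilon|z|^2)\big)+O_\theta(|z|^3),\qquad\langle\nabla E,\dot z\rangle=-\theta\varepsilon|\nabla E|^2+O_\theta(|z|^3).$$

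Let $\varepsilon$ be small and let $z\ne0$ be near $0$. The first formula shows that the polar angle, oriented by $-Sz$, increases at a rate of at least a constant times $\theta$. This lower bound persists for the convex combinations in Definition 1, so every solution crosses each ray instantly. By the second formula, the change of $\log E$ inside the sectors during one revolution is $O(\varepsilon)+O_\theta(\max|z|)$.

When the two cheapest routes exchange ranks, $E$ is continuous. At a tie $z_k=z_{k+1}>z_{k-1}$, we have $(-Sz)_k<0<(-Sz)_{k+1}$. So route $k+1$ becomes the costliest, and $E$ is multiplied by $(2a_k+a_{k+1})/(a_k+2a_{k+1})$. The product of these factors over one revolution is

$$\frac{10}{8}\cdot\frac54\cdot\frac69=\frac{25}{24}>1.$$

Fix a sufficiently small $\varepsilon$, independently of $\theta$. Then $E$ increases over every revolution that stays close enough to $a$. A nonconstant solution never meets $a$, so it cannot converge to $a$. □

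The continuous-time PAP converges on this network, because the costs are monotone (Smith 1984). The normalization that prevents over-swapping in NPSD can therefore destroy stability.

### 5.2 Large reaction sensitivity

**Property 5** (two-day cycles). For every $\sigma>4$ there is a network with $\kappa=0$, $\beta=1$ and reaction number $\sigma$ on which DNPSD has a two-day cycle.

**Proof.** Take two parallel routes with $C_k=f_k$ and demand $d$, so that $\sigma=2\theta d$. The flow $(d/2+e,d/2-e)$ with $e>0$ is sent to its mirror image exactly when $(d/2+e)(1-\exp(-2\theta e))=2e$. If $\theta d>2$, the left side is the larger for small $e$ and the smaller at $e=d/2$. So a solution $e\in(0,d/2)$ exists. □

## 6 Conclusions and future research

### 6.1 Research conclusions

1) For regular monotone costs, the convergence of CNPSD does not require a potential. It holds over a uniform range of asymmetry, and the route flows have a single limit.
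2) DNPSD has the same property when $\sigma<2$. The constant $2$ cannot be raised above $4$.
3) Strong monotonicity alone does not guarantee the convergence of CNPSD.

### 6.2 Future research

1) The threshold in Theorem 1 is very small for large $n$, and we do not claim that its order is correct. It is open whether a threshold polynomial in $1/n$ holds without the error bound of Corollary 1.
2) We do not know whether assumption 2) can be removed when $\kappa>0$.
3) The range $2\le\sigma\le4$ remains undecided.
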